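\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Risk-Sensitive Optimality of Stochastic Mirror Descent:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic mirror descent (SMD) takes gradient steps in coordinates determined by a convex potential. Azizan and Hassibi stated that, for a matching prior and noise distribution, SMD minimizes the conditional expectation of an exponential prediction cost. Their argument factors this cost, treats one factor as a constant, and minimizes the other recursively. We give a short proof that SMD is the unique solution of this recursive problem, made precise as a minimax problem, for all the potentials and losses they allow. The proof uses only the definition of Bregman divergence and the fact that a critical point of a concave function is a maximum. The theorem as originally stated, however, is false. The discarded factor can depend on the estimator, and in our counterexample a constant prediction beats SMD on every observation sequence. We also prove two versions that retain the expectation exactly.
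\end{abstract}

\section{Introduction}

Mirror descent \cite{NY} adapts gradient descent to the geometry of a convex potential, and its stochastic form (SMD) includes the least-mean-squares (LMS) algorithm. Hassibi, Sayed and Kailath \cite{HSK} showed that LMS is both minimax optimal and, in a Gaussian model, \emph{risk-sensitive optimal}. Azizan and Hassibi extended the first property to SMD in \cite{AHminimax}, and stated an extension of the second in \cite[Theorem~7]{AH}. Their argument, the only one we know of, uses a Bregman completion of squares, two further identities, and an informal minimization.

We do not prove that statement literally, because it is false (Theorem~\ref{thm:counter}). We prove instead that SMD uniquely solves the recursive problem to which \cite{AH} reduces it, with future observations treated as worst case (Theorem~\ref{thm:main}). This places no further restriction on the potential, loss or step size, and needs no persistence of excitation. It also needs none of the lemmas of \cite{AH}: the prediction cost minus the loss is \emph{affine} in the weight vector, and two one-line inequalities do the rest.

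Section~\ref{sec:background} fixes the setting and credits earlier ideas. Section~\ref{sec:main} contains the proof and the counterexample. Section~\ref{sec:other} shows that the expectation can be kept exactly, either by restricting the model or by changing the potential, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Bregman Divergence}

The Bregman divergence of a differentiable convex function $f$ is
\[
D_f(a,b)=f(a)-f(b)-\nabla f(b)^\top(a-b)\ \ge 0.
\]
As in \cite{AH}, the potential $\psi:\R^p\to\R$ is differentiable and strictly convex. The loss $\ell:\R\to[0,\infty)$ is differentiable and convex, and vanishes only at $0$. Then
\begin{equation}\label{eq:pos}
D_\ell(0,e)>0\qquad\text{for } e\ne0.
\end{equation}
Otherwise $\ell$ would be affine between $0$ and $e$, with slope $\ell'(0)=0$, forcing $\ell(e)=0$.

\subsection{Linear Models}

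Fix inputs $x_i\in\R^p$, a horizon $T$, a step size $\eta>0$ and a point $w_0$. We observe $y_i=x_i^\top w+v_i$, where $w,v_1,v_2,\dots$ are independent. The density of $w$ is proportional to $\exp(-D_\psi(w,w_0)/\eta)$, and that of $v_i$ to $\exp(-\ell(v_i))$. Put $L_i(w)=\ell(y_i-x_i^\top w)$. We assume throughout the step-size condition of \cite{AH},
\begin{equation}\label{eq:H}
\psi-\eta L_i\ \text{ is strictly convex for all } i,
\end{equation}
whatever value the observation $y_i$ takes.

An \emph{estimator} predicts $x_i^\top w$ by a measurable function $z_i$ of $y_1,\dots,y_{i-1}$. For any estimator, write $e_i=y_i-z_i$ and define $w_i$ by
\begin{equation}\label{eq:rec}
\nabla\psi(w_i)=\nabla\psi(w_{i-1})+\eta x_i\ell'(e_i).
\end{equation}
(A solution always exists; see the end of Section~\ref{sec:proof}.) SMD is the estimator $z_i=x_i^\top w_{i-1}$.

\subsection{Minimax Optimality and Related Ideas}

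Several ingredients below are known. Viewing a mirror iterate as the optimizer of a potential plus linearized losses is the idea of dual averaging \cite{Nesterov}. Extremizing an exponent in place of integrating it is Whittle's method \cite{Whittle}, and our function $S_i$ is an information state in the sense of \cite{JBE}. The upper bound in our proof is a one-step form of the minimax inequality of \cite{HSK,KWH,AHminimax}. We derive it without the conservation law used in \cite{AHminimax}. The lower bound feeds the estimator observations that agree with the current iterate, a familiar device in $H^\infty$ estimation.

\section{Main Results}\label{sec:main}

\subsection{Risk-Sensitive Optimality of SMD}

Let $c_i(w)=D_\ell(y_i-x_i^\top w,\,y_i-z_i)$ be the cost of the $i$th prediction. Theorem~7 of \cite{AH} asserts that, for persistently exciting inputs, SMD minimizes
\[
J(z,y)=\E\Big[\exp\sum_{i=1}^Tc_i(w)\ \Big|\ y_1,\dots,y_T\Big]
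\]
over all estimators. By Bayes' rule, $J=Z(y)^{-1}\int e^{S_T(w)}dw$, where $Z(y)$ normalizes the posterior and
\[
S_i(w)=-\frac1\eta D_\psi(w,w_0)+\sum_{j\le i}\big(c_j(w)-L_j(w)\big).
\]
The definition of $D_\ell$ gives
\begin{equation}\label{eq:affine}
c_i(w)-L_i(w)=\ell'(e_i)(x_i^\top w-z_i)-\ell(e_i).
\end{equation}
Thus $S_i$ is $-\psi/\eta$ plus an affine function, and \eqref{eq:rec} says that its gradient vanishes at $w_i$. In other words,
\begin{equation}\label{eq:S}
S_i(w)=V_i-\frac1\eta D_\psi(w,w_i),\qquad V_i:=\max_w S_i(w),
\end{equation}
with $V_0=0$. Integrating,
\begin{equation}\label{eq:factor}
J=\frac{N(w_T)}{Z(y)}\,e^{V_T},\qquad N(u):=\int e^{-D_\psi(w,u)/\eta}\,dw.
\end{equation}
The integral is finite, since a convex function with a unique minimizer grows at least linearly.

This is the factorization reached in \cite[Section~III-B]{AH}. Indeed, evaluating $S_i=S_{i-1}+c_i-L_i$ at $w_i$ gives
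\[
V_i-V_{i-1}=-\tfrac1\eta D_\psi(w_i,w_{i-1})-L_i(w_i)+c_i(w_i),
\]
which is the $i$th term of the exponent displayed there. In \cite{AH} the factor $N(w_T)/Z(y)$ is treated as a constant $C'$, and the \emph{reduced cost} $e^{V_T}$ is minimized recursively.

The minimization needs a definition, because the cost involves observations that $z_i$ may not use. It cannot be performed for each $y$ separately: even in the Gaussian case with $T=1$, the best $z_1$ would be the posterior mean of $x_1^\top w$ given $y_1$. No definition is given in \cite{AH}, so we use the minimax one from Whittle's method. An estimator \emph{recursively minimizes} a cost if, for every $i$ and every $y_1,\dots,y_{i-1}$, it minimizes the supremum of the cost over $y_i,\dots,y_T$ among all estimators that made the same first $i-1$ predictions.

\begin{theorem}[Recursive Optimality]\label{thm:main}
SMD is the unique estimator that recursively minimizes the reduced cost $e^{V_T}$. After any $i-1$ steps, the minimax value is $e^{V_{i-1}}$.
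\end{theorem}

If $\psi$ is quadratic, then $N$ is constant and the discarded factor does not depend on the estimator. For general $\psi$, the reduced cost gives the small-noise rate of $J$. Replacing $(\psi,\ell)$ by $(k\psi,k\ell)$ leaves SMD unchanged and multiplies $S_T$ by $k$. As $k\to\infty$, $L^k$ norms tend to the supremum, so $k^{-1}\log J$ tends to $V_T$ plus a function of $y$ alone. For $J$ itself, however, the factor $N(w_T)$ cannot be ignored.

\begin{theorem}[Counterexample]\label{thm:counter}
For every $T\ge1$ there is a scalar model satisfying \eqref{eq:H}, with persistently exciting inputs, in which a constant estimator has strictly smaller $J$ than SMD for every $y\in\R^T$.
\end{theorem}

Hence \cite[Theorem~7]{AH} fails under any reading of the minimization that prefers an everywhere smaller cost.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\emph{Under SMD, $V$ cannot increase.} Let $z_j=x_j^\top w_{j-1}$ and let $y_j$ be arbitrary. By \eqref{eq:affine}, the function $G=S_{j-1}+c_j$ is $L_j-\psi/\eta$ plus an affine function, so it is concave by \eqref{eq:H}. Its gradient vanishes at $w_{j-1}$, where $S_{j-1}$ is maximal and $c_j$ takes its minimum value $0$. Therefore, for all $w$,
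\[
S_j(w)=G(w)-L_j(w)\le G(w_{j-1})=V_{j-1},
\]
that is, $V_j\le V_{j-1}$.

\emph{No estimator can force $V$ to decrease.} Let $z_j$ be arbitrary and let $y_j=x_j^\top w_{j-1}$. Then $L_j(w_{j-1})=0$, so
\[
V_j\ge S_j(w_{j-1})=V_{j-1}+D_\ell(0,\,x_j^\top w_{j-1}-z_j).
\]
By \eqref{eq:pos}, $V_j\ge V_{j-1}$, strictly unless $z_j=x_j^\top w_{j-1}$.

Now fix the first $i-1$ steps and apply these bounds for $j=i,\dots,T$. SMD guarantees $V_T\le V_{i-1}$. Every estimator can be forced to $V_T\ge V_{i-1}$, and to $V_T>V_{i-1}$ if $z_i\ne x_i^\top w_{i-1}$. This gives the value, optimality and uniqueness.\hfill$\square$

\medskip
The first step also shows, by induction on $j$, that \eqref{eq:rec} is solvable, which \cite{AH} takes for granted. The equation involves $(y_j,z_j)$ only through $e_j$, so we may assume $z_j=x_j^\top w_{j-1}$. Then $G$ is strictly concave and has a maximum, so it tends to $-\infty$ at infinity. Hence $S_j\le G$ has a maximizer, which solves \eqref{eq:rec}.

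\subsection{Proof of Theorem~\ref{thm:counter}}

SMD starts at the mode of the prior. We choose a prior whose mean lies elsewhere, and observations too weak to close the gap. Take $\eta=1$, $w_0=0$, $x_i=\epsilon>0$ for all $i\ge1$, and
\[
\ell(v)=\log\cosh v,\qquad
\psi(w)=\begin{cases}w^2/2,&w\le0,\\ w^2/8,&w\ge0.\end{cases}
\]
Then $|\ell'|<1$ and $0<\ell''\le1$. Let $\Lambda(s)=\log\E e^{sw}$ under the prior. This function is finite and smooth, and
\[
\Lambda'(0)=\E w=\frac{4-1}{3\sqrt{\pi/2}}=\sqrt{2/\pi}>\frac12.
\]
Choose $\epsilon\le1/(8T)$ so small that $\Lambda'(s)>1/2$ for $|s|\le\epsilon T$. The inputs are persistently exciting, since $\sum_{i\ge1}x_i^2=\infty$. Condition \eqref{eq:H} holds because $\psi(w)-w^2/8$ is convex and $L_i''\le\epsilon^2<1/4$.

Fix $y$ and regard $J$ as a function of $z\in\R^T$. Put $s=\epsilon\sum_j\ell'(e_j)$, so that $|s|\le\epsilon T$. By \eqref{eq:affine},
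\[
\log J=\Lambda(s)-\sum_{j=1}^T\big(\ell(e_j)+z_j\ell'(e_j)\big)+\log\frac{N(0)}{Z(y)}.
\]
Since $e_i=y_i-z_i$, differentiation gives
\[
\frac{\partial\log J}{\partial z_i}=\ell''(e_i)\big(z_i-\epsilon\Lambda'(s)\big),
\]
which is negative whenever $z_i\le\epsilon/2$.

The SMD iterates satisfy $\psi'(w_{i-1})\le(i-1)\epsilon<1/8=\psi'(1/2)$ for $i\le T$. So every SMD prediction $\epsilon w_{i-1}$ is less than $\epsilon/2$, and raising all of them to $\epsilon/2$ strictly decreases $J$. The constant estimator $z_i=\epsilon/2$ therefore beats SMD for every $y$.\hfill$\square$

\medskip
Both estimators are bounded and $c_i(w)\le2|\epsilon w-z_i|$, so both have finite $\E J$. The strict inequality therefore survives averaging over $y$.

\subsection{Symmetric SMD}

A symmetric variant of SMD is proposed in \cite[Section~III-C]{AH}, with the optimality proof omitted. Our argument covers its reduced cost too. Let $\ell$ be strictly convex and, in this subsection only, put
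\[
L_i(w)=D_\ell(x_i^\top w,y_i),\qquad c_i(w)=D_\ell(x_i^\top w,z_i).
\]
Again $c_i-L_i$ is affine, and \eqref{eq:rec} becomes
\[
\nabla\psi(w_i)=\nabla\psi(w_{i-1})+\eta x_i\big(\ell'(y_i)-\ell'(z_i)\big).
\]
Assume \eqref{eq:H} and that these equations are solvable. The two bounds of Section~\ref{sec:proof} then hold, with $D_\ell(x_j^\top w_{j-1},z_j)$ as the last term of the second. Hence symmetric SMD, $z_i=x_i^\top w_{i-1}$, is the unique recursive minimizer of $e^{V_T}$.

\section{Other Stochastic Results}\label{sec:other}

We now keep the factor $N(w_T)$. For a Gaussian prior and symmetric noise, SMD is risk-sensitive optimal in the ordinary sense, with no worst case involved. Quadratic $\ell$ gives the LMS theorem of \cite{HSK}.

\begin{theorem}\label{thm:gauss}
If $\psi(w)=\frac12w^\top Qw$ with $Q\succ0$, and $\ell$ is even, then SMD minimizes $\E J=\E\exp\sum_ic_i(w)$ over all estimators. If the minimum is finite, the minimizer is almost surely unique.
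\end{theorem}

\begin{proof}
Let $b=\int e^{-\ell}$. The density of $y$ is $Z(y)/(N(w_0)b^T)$ and $N$ is constant, so \eqref{eq:factor} gives $\E J=b^{-T}\int e^{V_T}dy$. Put $d_i=x_i^\top w_{i-1}-z_i$, which depends only on $y_1,\dots,y_{i-1}$. Maximizing the quadratic $S_{i-1}+c_i-L_i$, using \eqref{eq:affine} and \eqref{eq:S}, gives
\[
V_i-V_{i-1}=q_i(e_i)+d_i\ell'(e_i),
\]
where $q_i=\frac\eta2(x_i^\top Q^{-1}x_i)(\ell')^2-\ell$. Since $q_i$ is even and $\ell'$ is odd,
\[
\int e^{V_i-V_{i-1}}dy_i=\int e^{q_i(t)}\cosh\big(d_i\ell'(t)\big)\,dt\ge\int e^{q_i}.
\]
Integrating over $y_T,\dots,y_1$ in turn yields $\E J\ge b^{-T}\prod_i\int e^{q_i}$. Equality holds if all $d_i$ vanish. If the bound is finite, equality forces them to vanish almost everywhere.
\end{proof}

For a general prior, the expectation over $w$ can still be kept exactly if modes are replaced by means. Let $I_i=\int e^{S_i}dw$, and let $m_i$ be the mean of the density $\mu_i=e^{S_i}/I_i$, whose mode is $w_i$. Up to a constant, $I_T=Z(y)J$ is the cost $J$ weighted by the density of $y$.

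\begin{theorem}\label{thm:mean}
If $\psi$ and $\ell$ are twice continuously differentiable, then $z_i=x_i^\top m_{i-1}$ is the unique estimator that recursively minimizes $Z(y)J$.
\end{theorem}

\begin{proof}
It suffices to prove the two bounds of Section~\ref{sec:proof} with $\log I_j$ in place of $V_j$ and $m_{j-1}$ in place of $w_{j-1}$. We have $I_j/I_{j-1}=\E_{\mu_{j-1}}e^{c_j-L_j}$, and the exponent is affine. If $y_j=x_j^\top m_{j-1}$, Jensen's inequality gives the lower bound
\[
\log(I_j/I_{j-1})\ge D_\ell(0,\,x_j^\top m_{j-1}-z_j).
\]

For the upper bound, let $z_j=x_j^\top m_{j-1}$ and let $y_j$ be arbitrary. Put $u=x_j^\top w-z_j$ and $K(g)=\log\E_{\mu_{j-1}}e^{gu}$. By \eqref{eq:affine},
\[
\log(I_j/I_{j-1})=K(\ell'(e_j))-\ell(e_j),
\]
and we must show that this is at most $0$. This is clear if $x_j=0$. Otherwise, since \eqref{eq:H} holds for every $y_j$, the number $\beta=\sup\ell''>0$ is finite and $S_{j-1}+\beta u^2/2$ is concave in $w$.

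Pr\'ekopa's theorem \cite{Prekopa} states that $g\mapsto\log\int e^{f(w,g)}dw$ is concave whenever $f$ is jointly concave. Taking
\[
f=\big(S_{j-1}+\beta u^2/2\big)-\beta(u-g/\beta)^2/2
\]
shows that $K(g)-g^2/(2\beta)$ is concave. Its value and derivative vanish at $0$, so $K(g)\le g^2/(2\beta)$. Finally, for $g=\ell'(e_j)$, Taylor's theorem gives
\[
0\le\ell(e_j-g/\beta)\le\ell(e_j)-g^2/(2\beta).
\]
Hence $K(\ell'(e_j))\le\ell(e_j)$.
\end{proof}

This estimator is itself a form of SMD. If $\Lambda(s)=\log\E e^{s^\top w}$ under the prior, then $m_i=\nabla\Lambda\big(\sum_{j\le i}x_j\ell'(e_j)\big)$. The $m_i$ are thus the SMD iterates started at the prior mean, with potential $\eta\Lambda^*$, where $\Lambda^*$ is the convex conjugate of $\Lambda$. This description of mirror descent as a mean under exponential weights is due to van der Hoeven, van Erven and Kot{\l}owski \cite{HEK}.

\section{Conclusion}\label{sec:conclusion}

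The recursive problem behind the risk-sensitive interpretation of SMD is solved by two inequalities: SMD never lets the maximum of the exponent rise, and any other prediction lets some observation raise it. SMD need not minimize the conditional expected cost itself, because the normalizing factor can depend on the predictions. It does minimize the average cost for Gaussian priors and symmetric noise. We have not determined the full class of models for which it does so.

\end{document}
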